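# Lotteries versus Independent Seeding in Fair Influence Maximization: A Tight Gap of 3/2 for Linear Thresholds on Acyclic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomizing the seed set can make an information campaign fairer. Becker, D'Angelo, Ghobadi and Gilbert studied two forms of randomization under the maximin criterion: arbitrary lotteries over seed sets (the set-based problem) and independent coin flips at the nodes (the node-based problem). They placed the worst-case ratio of the two optima between $5/4$ and $e/(e-1)$, and left its value open.

We determine this ratio in two settings. In the Independent Cascade model, a short construction shows that it is $e/(e-1)$. Our main result is that in the Linear Threshold model on acyclic networks it is exactly $3/2$, although the correlation gap is still $e/(e-1)$ there. More generally, on these networks, independent seeding with a fraction $c\in(0,1]$ of the budget can give every node a fraction $2c/(2+c)$ of what a given lottery gives it, and this factor is best possible. The upper bound comes from a new rounding method, which runs in polynomial time up to an arbitrarily small additive error. On networks with cycles, its guarantee holds with an additive loss of at most the probability that a reverse random walk closes a cycle.

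## 1 Introduction

A campaign that spreads through a social network can reach many people and still miss some groups almost entirely. Fish et al. [6] and Tsang et al. [12] therefore replaced the total spread objective of influence maximization [7] by the coverage of the worst-off individual or community. Becker et al. [2] showed that this objective can be approximated within $1-1/e$, up to a small additive error, once the seeds may be chosen at random.

They considered two kinds of strategies. A *set-based* strategy, or lottery, is any distribution over seed sets. A *node-based* strategy assigns a probability to each node and seeds the nodes independently. The second kind is described by $n$ numbers and can be carried out without coordination, so it is natural to ask how much fairness it gives up. Becker et al. bounded the loss by a factor $e/(e-1)\approx1.58$ and gave a two-node instance with loss $5/4$. They posed the problem of tightening these bounds.

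Their upper bound keeps the marginals of the lottery and applies the correlation gap of submodular functions. A small example shows why tightness of the correlation gap does not settle the question. Take a directed path $v_1\to\dots\to v_L$ with arcs of weight one, and seed one uniformly random node. Then $v_L$ is always reached. Independent seeding with the same marginals reaches it with probability close to $1-1/e$. Yet seeding $v_1$ with probability one reaches everybody. A lower bound must defeat every choice of marginals, and an upper bound may use marginals very different from those of the lottery.

**Our Contribution.** We call the supremum of the ratio between the set-based and the node-based optimum the *gap* of a class of instances. Our results are as follows.

| Model | Networks | Gap |
|---|---|---|
| Independent Cascade | acyclic or arbitrary | exactly $e/(e-1)$ |
| Linear Threshold | acyclic | exactly $3/2$ |
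| Linear Threshold | arbitrary | between $3/2$ and $e/(e-1)$ |

Section 3 contains the lower bounds. Both use acyclic networks and singleton communities. Their lotteries always draw exactly $k$ seeds, so the bounds also apply to the fixed-size model in the conference version of [2]. The Independent Cascade example is elementary. The Linear Threshold example also shows that independent seeding can fall short of a lottery when its budget is multiplied by any constant smaller than two.

Section 4 contains the main technical result. Given a lottery on an acyclic Linear Threshold network, we construct independent probabilities that respect the same budget and preserve $2/3$ of the probability of being reached at *every node simultaneously*. With a fraction $c\le1$ of the budget, the factor is $2c/(2+c)$, again matching the example. The method builds a list of candidate solutions from concave potential functions. Every candidate meets the coverage requirement, and a suitable average of them meets the budget.

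The method also applies to networks with cycles, with an additive loss that is small when reverse random walks rarely meet themselves. We do not determine the multiplicative gap for arbitrary Linear Threshold networks.

**Further Related Work.** The closest work is [2], and we know of no published improvement of its bounds on the gap. The bound $e/(e-1)$ on the correlation gap of monotone submodular functions appears in Calinescu et al. [4] and Agrawal et al. [1]; see also Yan [13]. Becker, D'Angelo and Ghobadi [3] later studied randomized seeding under demographic parity.

We use two known descriptions of the Linear Threshold model. The first is the reverse random walk, which follows from the live-edge model of Kempe et al. [7] and is stated, for instance, by Schoenebeck et al. [11, Remark 2.4]. The second is the linear recurrence on acyclic networks of Chen et al. [5]. Despite this recurrence, influence maximization is APX-hard on such networks, as shown by Liu and Tao [9].

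A separate line of work asks when network structure improves the ratio $1-1/e$ of the greedy algorithm for total spread. Khanna and Lucier [8] obtain a constant improvement for undirected Independent Cascade networks. Schoenebeck et al. [11] rule out such an improvement for Linear Threshold networks. These results do not compare randomized strategies.

## 2 Preliminaries

### 2.1 Influence Maximization

A network is a directed graph $G=(V,A,w)$ with $n$ nodes and arc weights $w_{uv}\in[0,1]$. We set $w_{uv}=0$ for missing arcs. We write $[N]=\{1,\dots,N\}$ and $z^+=\max\{z,0\}$, and $\mathbf 1$ denotes the all-ones vector.

**Diffusion Models.** We use the live-edge form of both models [7]. In the *Independent Cascade* (IC) model, each arc $(u,v)$ is live with probability $w_{uv}$, independently. In the *Linear Threshold* (LT) model, we require $\sum_u w_{uv}\le1$. Each node $v$ independently makes at most one incoming arc live, choosing $(u,v)$ with probability $w_{uv}$.

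For a seed set $S$, let $\sigma_v(S)$ be the probability that $v$ is reachable from $S$ along live arcs. Seeds count as reached.

### 2.2 Randomized Strategies

For a distribution $p$ over subsets of $V$, let $\sigma_v(p)=\mathbb E_{S\sim p}[\sigma_v(S)]$. For $x\in[0,1]^V$, define $\sigma_v(x)$ in the same way, with each node $u$ placed in $S$ independently with probability $x_u$.

A community structure $\mathcal C$ is a nonempty family of nonempty subsets of $V$, and $\sigma_C$ is the average of $\sigma_v$ over $v\in C$. The set-based and node-based optima are
$$
\operatorname{opt}_{\mathcal P}(G,\mathcal C,k)=\max_{p:\ \mathbb E_{S\sim p}|S|\le k}\ \min_{C\in\mathcal C}\sigma_C(p),
\qquad
\operatorname{opt}_{\mathcal X}(G,\mathcal C,k)=\max_{x:\ \mathbf 1^Tx\le k}\ \min_{C\in\mathcal C}\sigma_C(x).
$$
Both definitions make sense for real budgets. In both diffusion models, Becker et al. [2] prove
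$$
\operatorname{opt}_{\mathcal X}(G,\mathcal C,k)\le\operatorname{opt}_{\mathcal P}(G,\mathcal C,k)\le\frac e{e-1}\operatorname{opt}_{\mathcal X}(G,\mathcal C,k).\tag{1}
$$

**Reverse Walks.** Let $G$ be an LT network. The *reverse walk* from $v$ is the Markov chain $Z_0=v,Z_1,\dots$ on $V\cup\{\bot\}$ that moves from $z\in V$ to $u$ with probability $w_{uz}$. With the remaining probability it moves to the absorbing state $\bot$.

Let $\tau\le n$ be the first time at which the walk is at $\bot$ or at a node it has already visited. Revealing live arcs backwards from $v$ shows that the set of nodes that reach $v$ is distributed as $\{Z_0,\dots,Z_{\tau-1}\}$. Hence
$$
1-\sigma_v(x)=\mathbb E\Big[\prod_{\ell<\tau}(1-x_{Z_\ell})\Big].\tag{2}
$$
Let $\gamma_v=\Pr[Z_\tau\ne\bot]$ be the probability that the walk closes a cycle. If $G$ is acyclic, then $\gamma_v=0$, and (2) gives
$$
\sigma_v(x)=x_v+(1-x_v)\sum_u w_{uv}\,\sigma_u(x).\tag{3}
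$$

## 3 Lower Bounds on the Gap

### 3.1 Independent Cascade

We first show that (1) cannot be improved in the IC model.

**Theorem 3.1.** *For every integer $L\ge2$, there is an acyclic IC network $G$ such that, with singleton communities,*
$$
\operatorname{opt}_{\mathcal X}(G,\mathcal C,1)\le\Big(1-\frac1e+\frac2{L-1}\Big)\operatorname{opt}_{\mathcal P}(G,\mathcal C,1).
$$
*Consequently, the gap of the IC model is $e/(e-1)$.*

*Proof.* Take sources $u_1,\dots,u_L$. For each $i\in[L]$, add $L^2$ pairs *of type $i$*, each consisting of a relay and a leaf. The relay has an arc of weight one from every source except $u_i$. The leaf has an arc of weight $1/(L-1)$ from its relay.

Seeding one uniformly random source reaches each source and each leaf with probability $1/L$, and each relay with probability $1-1/L$. Thus $\operatorname{opt}_{\mathcal P}\ge1/L$.

Now let $\mathbf 1^Tx\le1$, and let $u_i$ be a source of largest probability $z=x_{u_i}$. If $z<1$, then
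$$
\sum_{j\ne i}\ln(1-x_{u_j})\ge-\sum_{j\ne i}\frac{x_{u_j}}{1-x_{u_j}}\ge-\frac{\sum_{j\ne i}x_{u_j}}{1-z}\ge-1.
$$
So the probability of seeding a source other than $u_i$ is at most $1-1/e$. This also holds if $z=1$.

Some pair of type $i$ has total $x$-value at most $1/L^2$. Its leaf is reached with probability at most $1/L^2+(1-1/e)/(L-1)$. Multiplying by $L$ gives the stated bound. The last claim follows from (1) by letting $L\to\infty$. ∎

### 3.2 Linear Threshold

In the preceding example, each relay has many live incoming arcs at once, which the LT model forbids. We instead return to the path of the introduction and make its early positions more expensive to seed.

**Theorem 3.2.** *Let $c\in(0,2]$ and $\rho=2c/(2+c)$. For every integer $L\ge1$, there are an acyclic LT network $G$ and an integer $k$ such that, with singleton communities,*
$$
\operatorname{opt}_{\mathcal X}(G,\mathcal C,ck)\le\Big(\rho+\frac5L\Big)\operatorname{opt}_{\mathcal P}(G,\mathcal C,k).
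$$

The network consists of $L$ disjoint copies of the following graph.

1. There are layers $V_1,\dots,V_L$, where $V_j$ has $n_j=\lceil L-\rho(j-1)\rceil\ge1$ nodes.
2. For $j\ge2$, every node of $V_j$ has an arc of weight $1/n_{j-1}$ from every node of $V_{j-1}$.
3. For each $j\in[L]$, there are $L^2(L+4)$ leaves of type $j$. Each has an arc of weight $1/(jn_j)$ from every node of $V_j$.

The budget is $k=\sum_jn_j$.

**Lemma 3.3.** *Some lottery over sets of size exactly $k$ reaches every node with probability at least $1/L$.*

*Proof.* Draw $r\in[L]$ uniformly. In copy $g$, seed the whole layer whose index is congruent to $g+r$ modulo $L$. This uses exactly $k$ seeds.

A node of $V_j$ is reached exactly when the seeded layer of its copy has index at most $j$, which has probability $j/L$. A leaf of type $j$ is therefore reached with probability $(1/j)(j/L)=1/L$. ∎

**Lemma 3.4.** *If $\mathbf 1^Tx\le ck$, then $\min_v\sigma_v(x)\le(\rho+5/L)/L$.*

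*Proof.* We have $k\le(1-\rho/2)L^2+2L$ and $c(1-\rho/2)=\rho$. So some copy has total $x$-value at most $ck/L\le\rho L+4$. We work in this copy.

Let $\bar x_j$ and $h_j$ be the averages of $x_v$ and $\sigma_v(x)$ over $V_j$, and put $h_0=0$. By (3),
$$
h_j-h_{j-1}=\bar x_j(1-h_{j-1}).
$$
Write $\min_v\sigma_v(x)=\lambda/L$. We may assume $\lambda-1/L\ge\rho$, since otherwise we are done.

For each $j$, some leaf of type $j$ has $x$-value at most $1/L^2$. Applying (3) to it gives $\lambda/L\le1/L^2+h_j/j$, that is,
$$
h_j\ge\frac jL\Big(\lambda-\frac1L\Big)\ge\frac{\rho j}L.
$$
In particular, $1-h_{j-1}\le n_j/L$ for all $j\in[L]$. It follows that
$$
\lambda-\frac1L\le h_L=\sum_{j=1}^L\bar x_j(1-h_{j-1})\le\frac1L\sum_{j=1}^Ln_j\bar x_j\le\rho+\frac4L.\qquad∎
$$

Lemmas 3.3 and 3.4 prove Theorem 3.2.

Keeping the marginals of the lottery in Lemma 3.3 gives the leaves of type $L$ only a fraction $1-(1-1/L)^L$ of their value. Thus the correlation gap is still $e/(e-1)$ on acyclic LT networks, and a matching upper bound of $3/2$ needs a different rounding.

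## 4 Rounding Algorithm

Throughout this section, fix $c\in(0,1]$ and put
$$
s=\frac1c-\frac12\ge\frac12,\qquad \rho=\frac1{1+s}=\frac{2c}{2+c}.
$$
Equal budgets correspond to $c=1$, $s=1/2$ and $\rho=2/3$.

We first treat lotteries that are uniform on a list $S_1,\dots,S_N$, with repetitions allowed. We construct $N+1$ candidate solutions $x^0,\dots,x^N$.

To see the idea, let $c=1$ and consider a path with arcs of weight one, where $S_j$ consists of the $j$-th node. Candidate $0$ proceeds along the path and seeds each node just enough to give it $2/3$ of its value under the lottery. Candidate $i$ does the same until it meets $S_i$. There it raises the probability of being reached to $2/3$ in one step, and afterwards it spends nothing. Give weight $1/2$ to candidate $0$ and spread the rest evenly. The average of the candidates then has asymptotically the same marginals as the lottery.

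On this path, each $S_j$ reaches a given node with probability zero or one. The difficulty in a general network is that these probabilities are fractional.

### 4.1 Concave Potentials

We describe a node by a vector $q\in[0,1]^N$, where $q_j$ will be the probability that its reverse walk misses $S_j$. Define
$$
\bar q=\frac1N\sum_{j}q_j,\qquad f(q)=\frac1N\sum_j(2q_j-1)^+,\qquad B(a)=\frac{a(3-a)}2 .
$$
On $[0,1]$, the function $B$ is increasing and concave, with $B(a)\ge a$ and $B'(a)=3/2-a$. Let $d_0(q)=0$, and for $i\in[N]$ let
$$
d_i(q)=\max_{J\subseteq[N]}\Big\{\frac1N\sum_{j\in J}(2q_j-1)-q_i\,B\Big(\frac{|J|}N\Big)\Big\}.\tag{4}
$$
The potential of candidate $i\in\{0,\dots,N\}$ is
$$
\Phi_i(q)=s+\bar q-d_i(q).
$$

On an acyclic network, candidate $i$ will miss a node with probability at most $\rho\,\Phi_i(q)$. For $i\ge1$ and $q\in\{0,1\}^N$, we have $\Phi_i(q)=s+q_i\bar q$, which is the rule used on the path. Formula (4) modifies the Lovász extension [10] of this rule so that the budget estimate below also holds at fractional points.

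**Observation 4.1.** *Each $\Phi_i$ is concave and satisfies $s\le\Phi_i(q)\le s+\bar q$ and $\Phi_i(\mathbf 1)=1+s$.*

*Proof.* This is immediate for $i=0$. For $i\ge1$, the function $d_i$ is a maximum of affine functions, so it is convex. Taking $J=\emptyset$ gives $d_i\ge0$, and clearly $d_i(q)\le f(q)\le\bar q$. Finally, $d_i(\mathbf 1)=0$ because $B(a)\ge a$. ∎

The budget estimate rests on the following elementary inequality.

**Lemma 4.2.** *Let $a,t,u\in[0,1]$ and $uB(a)\le b\le a$. Put $d=b-uB(a)$ and $\theta=3/2-a$. Then*
$$
(1+2d)\min\{t,\,1-t+\theta u\}\le\min\{2u,1\}+(1-t)\big(1+2b-2(2u-1)^+\big).
$$

*Proof.* Suppose first that $u\le1/2$. Since $d\le b\le a$, the left side is at most
$$
(1-t)(1+2b)+u\,\theta(1+2a).
$$
The claim follows from $\theta(1+2a)=2-2(a-1/2)^2\le2$.

Now let $u>1/2$. The right side equals $1+(1-t)(3+2b-4u)$. Both sides are affine in $b$, so it suffices to consider the two endpoints of its range. If $b=uB(a)$, then $d=0$, so the left side is at most $t$ while the right side is at least $t$.

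It remains to treat $b=a>uB(a)$. Put $r=1-\theta u$. Then $d=ar-ua^2/2>0$, so $0<r\le1$. From $(r-ua)^2\ge0$ we get
$$
2d\le r^2/u.\tag{5}
$$
As a function of $t$, the right side is affine, and the left side is piecewise affine with one breakpoint at $t=1-r/2$. So we need only check three values.

- For $t=0$, the left side is $0$ and the right side is $4+2a-4u\ge0$.
- For $t=1$, we need $(1+2d)(1-r)\le1$, or equivalently $2d\,\theta u\le r$. By (5), $2d\,\theta u\le r^2\theta$. Moreover, $r\theta=\theta(1-\theta u)\le1/(4u)\le1$.
- For $t=1-r/2$, the left side is at most $1-r/2+2d$, and the right side equals $1-r/2+r(2+a-2u)$. By (5), it suffices that $r/u\le2+a-2u$. Since $r/u=1/u-3/2+a$, this says $1/u+2u\le7/2$, which holds on $[1/2,1]$. ∎

We average over the candidates with weights
$$
\pi_0=1-\frac c2=cs,\qquad \pi_i=\frac c{2N}\quad(i\in[N]).
$$
These weights sum to one. The next lemma bounds the average relative decrease of the potentials when one coordinate is set to zero.

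**Lemma 4.3.** *Let $q'\in[0,1]^N$, and let $q$ be obtained from $q'$ by setting one coordinate to zero. Then*
$$
\sum_{i=0}^N\pi_i\Big(1-\frac{\Phi_i(q)}{\Phi_i(q')}\Big)^+\le\frac cN\Big(1+\frac1N\Big).
$$

*Proof.* Let $j$ be that coordinate. Write $t=q'_j$, $T=s+\bar q$, $f=f(q)$ and $\Delta_i=(1-\Phi_i(q)/\Phi_i(q'))^+$. We distinguish three kinds of candidates.

*Candidate $0$.* We have $\Phi_0(q)=T$ and $\Phi_0(q')=T+t/N$, so
$$
T\Delta_0\le t/N.\tag{6}
$$

*Candidate $j$.* Since $q_j=0$, we have $d_j(q)=f$. Thus $\Phi_j(q)=T-f$, while $\Phi_j(q')\le T+t/N$. This gives
$$
T\Delta_j\le f+1/N.\tag{7}
$$

*Candidates $i\in[N]\setminus\{j\}$.* Let $J$ attain the maximum in (4) at $q$. Then $j\notin J$, since removing $j$ would strictly increase the expression. Put
$$
a=\frac{|J|}N,\qquad b=\frac1N\sum_{l\in J}(2q_l-1),\qquad d=d_i(q)=b-q_iB(a),\qquad\theta=\frac32-a.
$$
Note that $d\ge0$ and $b\le\min\{a,f\}$.

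Evaluate (4) at $q'$ on the sets $J$ and $J\cup\{j\}$. As $q'_i=q_i$ and $B(a+1/N)\le B(a)+\theta/N$, we obtain
$$
d_i(q')\ge d+\frac{(2t-1-\theta q_i)^+}N.
$$
Consequently,
$$
\Phi_i(q')-\Phi_i(q)\le\frac{t-(2t-1-\theta q_i)^+}N=\frac{\min\{t,\,1-t+\theta q_i\}}N.
$$
We also have $\Delta_i\le(\Phi_i(q')-\Phi_i(q))^+/\Phi_i(q)$. Furthermore, $T/\Phi_i(q)=1+d/\Phi_i(q)\le1+2d$, because $\Phi_i(q)\ge s\ge1/2$. Lemma 4.2 with $u=q_i$, together with $b\le f$, now yields
$$
NT\Delta_i\le\min\{2q_i,1\}+(1-t)\big(1+2f-2(2q_i-1)^+\big).\tag{8}
$$

The right side of (8) is nonnegative for $i=j$. Since $\min\{2q_i,1\}=2q_i-(2q_i-1)^+$, its average over all $i\in[N]$ is $2\bar q-f+1-t$. Summing (8) over $i\ne j$, dividing by $N$ and adding (7), we get
$$
T\sum_{i=1}^N\Delta_i\le2\bar q+1-t+\frac1N.
$$
Together with (6), this gives
$$
\sum_{i=0}^N\pi_i\Delta_i
\le\frac c{NT}\Big(st+\bar q+\frac{1-t}2+\frac1{2N}\Big)
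\le\frac c{NT}\Big(T+\frac1{2N}\Big)
\le\frac cN\Big(1+\frac1N\Big).
$$
The last two steps use $s\ge1/2$ and $T\ge1/2$. ∎

### 4.2 From Sets to Nodes

Let $G$ be any LT network, possibly with cycles, and let $p$ be uniform on $S_1,\dots,S_N$.

**The Candidates.** Let $q_j(v)$ be the probability that the reverse walk from $v$ never visits $S_j$. In this definition, the walk continues even after revisiting a node. Hence $q_j(v)\le1-\sigma_v(S_j)$, with equality on acyclic networks. Put $q(\bot)=\mathbf 1$ and
$$
q^-(v)=\mathbb E[\,q(Z_1)\mid Z_0=v\,].
$$
By the Markov property, $q(v)$ is obtained from $q^-(v)$ by setting to zero the coordinates $j$ with $v\in S_j$. For $i\in\{0,\dots,N\}$ and $v\in V$, define
$$
x^i_v=\Big(1-\frac{\Phi_i(q(v))}{\Phi_i(q^-(v))}\Big)^+\in[0,1].\tag{9}
$$

We first show that every candidate gives every node the required coverage.

**Lemma 4.4.** *For all $i$ and $v$, we have $\sigma_v(x^i)\ge\rho\,(\sigma_v(p)-\gamma_v)$.*

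*Proof.* Write $x=x^i$, put $x_\bot=0$, and let $\mu(z)=\rho\,\Phi_i(q(z))$. By Observation 4.1, $\mu(\bot)=1$, and for $z\in V$,
$$
1-\rho=\rho s\le\mu(z)\le\rho\big(s+1-\sigma_z(p)\big)=1-\rho\,\sigma_z(p).\tag{10}
$$
Concavity of $\Phi_i$ and (9) give
$$
(1-x_z)\,\mathbb E[\mu(Z_1)\mid Z_0=z]\le(1-x_z)\,\rho\,\Phi_i(q^-(z))\le\mu(z).
$$
Therefore $\mu(Z_\ell)\prod_{m<\ell}(1-x_{Z_m})$ is a supermartingale. Start it at $v$ and stop it at the bounded time $\tau$. By (2) and the lower bound in (10),
$$
\mu(v)\ge\mathbb E\Big[\mu(Z_\tau)\prod_{\ell<\tau}(1-x_{Z_\ell})\Big]\ge1-\sigma_v(x)-\rho\Pr[Z_\tau\ne\bot].
$$
Comparing with the upper bound in (10) proves the claim. ∎

On average, the candidates spend hardly more than $c$ times what the lottery spends, and this holds at each node separately.

**Lemma 4.5.** *For every node $v$,*
$$
\sum_{i=0}^N\pi_ix^i_v\le c\Big(1+\frac1N\Big)\Pr_{S\sim p}[v\in S].
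$$

*Proof.* Pass from $q^-(v)$ to $q(v)$ by setting the coordinates $j$ with $v\in S_j$ to zero one at a time. This takes $N\Pr_{S\sim p}[v\in S]$ steps, and the ratio in (9) is the product of the ratios of the individual steps. For positive numbers $r_1,\dots,r_m$,
$$
\Big(1-\prod_lr_l\Big)^+\le1-\prod_l\min\{1,r_l\}\le\sum_l(1-r_l)^+.
$$
The claim follows by applying Lemma 4.3 to each step. ∎

We can now treat arbitrary lotteries.

**Theorem 4.6.** *Let $G$ be an LT network, let $c\in(0,1]$, and let $p$ be a lottery of expected size at most $k$. There is $x\in[0,1]^V$ with $\mathbf 1^Tx\le ck$ such that*
$$
\sigma_v(x)\ge\frac{2c}{2+c}\big(\sigma_v(p)-\gamma_v\big)\qquad\text{for all }v\in V.
$$
*If the input is rational and $p$ is listed explicitly, a deterministic algorithm finds a vector that respects the budget and meets these bounds up to an additive $\varepsilon$. Its running time is polynomial in the input size and $1/\varepsilon$.*

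*Proof.* Let $R$ be the size of the support of $p$. Form a list containing $\lfloor Np_S\rfloor$ copies of each set $S$, and pad it to length $N$ with empty sets. The uniform lottery $p'$ on this list has expected size at most $k$ and satisfies $\sigma_v(p')\ge\sigma_v(p)-R/N$.

Construct the candidates for $p'$. Summing Lemma 4.5 over all nodes shows that some candidate has $\mathbf 1^Tx^i\le c(1+1/N)k$. Let $x=\frac N{N+1}x^i$, so that $\mathbf 1^Tx\le ck$. By (2), this scaling changes each $\sigma_v$ by at most $\|x-x^i\|_1\le n/N$. Lemma 4.4 then gives
$$
\sigma_v(x)\ge\rho\big(\sigma_v(p)-\gamma_v\big)-\frac{R+n}N.
$$
The feasible vectors form a compact set and each $\sigma_v$ is continuous. A limit point as $N\to\infty$ therefore proves the first statement.

For the algorithm, take $N=\lceil(R+n)/\varepsilon\rceil$. The numbers $1-q_j(v)$ are hitting probabilities of a finite Markov chain, so they can be computed by solving linear systems. To evaluate (4), sort the coordinates of $q$: for each cardinality, the best set $J$ consists of the largest coordinates. We can thus compute all $N+1$ candidates in polynomial time and select the one of smallest total value. ∎

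Combining the rounding with the example of Section 3.2 gives our main result.

**Theorem 4.7.** *For every acyclic LT network $G$, every community structure $\mathcal C$, every budget $k$ and every $c\in(0,1]$,*
$$
\operatorname{opt}_{\mathcal X}(G,\mathcal C,ck)\ge\frac{2c}{2+c}\operatorname{opt}_{\mathcal P}(G,\mathcal C,k).
$$
*For each such $c$, the factor is best possible, even for singleton communities. In particular, the gap of the LT model on acyclic networks is exactly $3/2$.*

*Proof.* Apply Theorem 4.6 to an optimal lottery. All $\gamma_v$ vanish, and averaging over each community gives the inequality. Tightness follows from Theorem 3.2 by letting $L\to\infty$. ∎

**Networks with Cycles.** For an arbitrary LT network, the same argument gives
$$
\operatorname{opt}_{\mathcal X}(G,\mathcal C,k)\ge\frac23\Big(\operatorname{opt}_{\mathcal P}(G,\mathcal C,k)-\max_v\gamma_v\Big).
$$
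For example, suppose that every arc has weight at most $\omega$ and that the incoming weights of every node sum to at most $1-\alpha$, where $\alpha>0$. The walk is still in $V$ at time $\ell$ with probability at most $(1-\alpha)^\ell$. It then moves to a visited node with probability at most $(\ell+1)\omega$. Summing over $\ell$ gives $\gamma_v\le\omega/\alpha^2$. For fixed $\alpha$, the additive loss thus vanishes as the individual weights tend to zero.

## 5 Conclusion

We have determined the worst-case ratio between set-based and node-based maximin fairness in two settings. In the Independent Cascade model, the upper bound $e/(e-1)$ of Becker et al. is tight. In the Linear Threshold model on acyclic networks, the answer is $3/2$, and attaining it requires changing the marginals of the lottery.

Two questions remain open. For arbitrary Linear Threshold networks, the gap lies between $3/2$ and $e/(e-1)$, and we do not know whether cycles can increase it. It would also be interesting to determine, for acyclic Linear Threshold networks, the best factor when independent seeding receives a larger budget than the lottery. Theorem 3.2 bounds it by $2c/(2+c)$ for all $c\le2$, but we prove a matching guarantee only for $c\le1$.

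## References

[1] S. Agrawal, Y. Ding, A. Saberi, Y. Ye. Correlation robust stochastic optimization. SODA 2010.

[2] R. Becker, G. D'Angelo, S. Ghobadi, H. Gilbert. Fairness in influence maximization through randomization. arXiv:2010.03438. Conference version in AAAI 2021.

[3] R. Becker, G. D'Angelo, S. Ghobadi. On the cost of demographic parity in influence maximization. AAAI 2023.

[4] G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. IPCO 2007.

[5] W. Chen, Y. Yuan, L. Zhang. Scalable influence maximization in social networks under the linear threshold model. ICDM 2010.

[6] B. Fish, A. Bashardoust, d. boyd, S. Friedler, C. Scheidegger, S. Venkatasubramanian. Gaps in information access in social networks. WWW 2019.

[7] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD 2003; Theory of Computing 11, 2015.

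[8] S. Khanna, B. Lucier. Influence maximization in undirected networks. SODA 2014.

[9] P. Liu, B. Tao. Algorithms and complexity of influence maximization on directed acyclic graphs. arXiv:2606.00585, 2026.

[10] L. Lovász. Submodular functions and convexity. In *Mathematical Programming: The State of the Art*, 1983.

[11] G. Schoenebeck, B. Tao, F.-Y. Yu. Limitations of greed: Influence maximization in undirected networks re-visited. AAMAS 2020; arXiv:2002.11679.

[12] A. Tsang, B. Wilder, E. Rice, M. Tambe, Y. Zick. Group-fairness in influence maximization. IJCAI 2019.

[13] Q. Yan. Mechanism design via correlation gap. SODA 2011.
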